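\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ul}{\underline}
\newcommand{\wh}{\widehat}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sB}{\mathscr B}
\newcommand{\fF}{\mathfrak F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Rate Optimal Adaptive HDG Method for $L^2$ Dirichlet Boundary Control of Convection Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
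\maketitle

\begin{abstract}
We construct an adaptive hybridizable discontinuous Galerkin (HDG) method for Dirichlet boundary control of an elliptic convection diffusion equation with an $L^2$ control cost. The domain is any Lipschitz polygon or polyhedron, the velocity is Lipschitz with nonpositive divergence, the data are square integrable, and constant bounds on the control are allowed. The optimal state need not have finite energy. First, we show that a residual estimator weighted by the distance to the boundary bounds the $L^2$ errors of the control and the state on every bisection mesh, with no logarithmic factor. Second, we show that for any bulk parameter in $(0,1)$ the adaptive method converges linearly and at the optimal algebraic rate, provided a fixed mesh grading parameter is small enough. Optimality refers to a weighted best approximation error of the state and the adjoint state, including oscillation. On polygons with smooth data and finitely many switching points, states of degree $k+1\ge2$ give the error $O(N^{-(k+2)/2})$ with $N$ elements. To our knowledge, this is the first rate optimality theorem for adaptive approximation of $L^2$ Dirichlet controls, even without convection.
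\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$. Given $f,y_d\in L^2(\Omega)$ and $\gamma>0$, we want to minimize
\begin{equation}\label{cost}
J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2
\end{equation}
over $U_{ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}$, where the state $y$ solves
\begin{equation}\label{state}
-\Delta y+\bm\beta\cdot\nabla y=f\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma .
\end{equation}
The bounds $-\infty\le u_a<u_b\le\infty$ are constants, and
\begin{equation}\label{beta}
\bm\beta\in[W^{1,\infty}(\Omega)]^d,\qquad \nabla\cdot\bm\beta\le0 .
\end{equation}
The minimizer is characterized by \eqref{state} together with
\begin{equation}\label{adjoint}
-\Delta z-\nabla\cdot(\bm\beta z)=y-y_d\ \text{ in }\Omega,\qquad z=0\ \text{ on }\Gamma,\qquad u=P_{[u_a,u_b]}(\gamma^{-1}\partial_nz),
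\end{equation}
where $P_{[u_a,u_b]}$ is the pointwise projection onto the interval.

The a priori analysis of such problems is well developed; see \cite{CR,AMPR,PV,BHY}. Hu, Mateos, Singler, and Zhang \cite{HMSZ} introduced an HDG method for the unconstrained problem with fluxes of degree $k$, and states and traces of degree $k+1$. For $k=1$ and a sufficiently smooth target on a rectangle, they obtained the rate $O(h^{3/2-\varepsilon})$ for the control. Solutions of lower regularity are treated in \cite{HMSZZ}. On quasi-uniform meshes the rates are limited by the singularities at corners, at edges, and at the boundary of the active set. At a reentrant corner the unconstrained control is in general unbounded, and $y\notin H^1(\Omega)$. Even for smooth solutions, Pfefferer and Winkler \cite{PW} showed that normal derivatives are computed much more efficiently on meshes concentrated at the boundary.

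This raises the question of whether an adaptive algorithm can find the best meshes. When the control is penalized in an energy norm, a posteriori estimates and convergent algorithms are available \cite{CGN,GLTY}, and Pal and Gudi have studied optimal rates. That choice changes the optimization problem. For the $L^2(\Gamma)$ cost, a posteriori estimates are considered in \cite{DH}, but we know of no theorem on optimal adaptive rates. The recent paper \cite{BHY} names a posteriori estimates and adaptive DG methods for the convection diffusion problem as future work.

The usual optimality theory \cite{BDD,St07,CFPP} rests on orthogonality, or a weak form of it, in the norm being controlled. Demlow and Stevenson \cite{DS} extended this theory to the $L^2(\Omega)$ error for the Poisson equation on convex domains by keeping the meshes mildly graded; see \cite{GYZ} for distributed control. Their weight is a positive power of the mesh size, so it decreases under refinement. The norm $\|\partial_nz\|_{L^2(\Gamma)}$ is half a derivative \emph{stronger} than the energy norm. The corresponding weight increases under refinement, and it lies at the exponent where the weighted Hardy inequality fails.

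We prove optimal rates for an adaptive version of the HDG method of \cite{HMSZ}. As in \cite{DS}, a parameter $\delta$ enforces mild grading. It must be small, but it is fixed throughout the computation. Two facts take the place of orthogonality.
\begin{enumerate}
\item On any part of the mesh, the estimator is bounded by the local best approximation errors of the exact solution, plus a small multiple of the global estimator.
\item The squared local errors, summed over \emph{all descendants} of a mesh, are bounded by their sum over the mesh itself.
\end{enumerate}
Both use the fact that elliptic regularity on a Lipschitz polyhedron extends slightly beyond $H^{3/2}$. The main result is Theorem~\ref{main}.

As an example, take any polygon, smooth data, no control constraints, $k=1$, and $\delta$ small. The adaptive meshes with $N$ elements then give
\[
\|u-u_h\|_{L^2(\Gamma)}+\|y-y_h\|_{L^2(\Omega)}=O(N^{-3/2}).
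\]
In general, piecewise quadratics on such meshes cannot approximate the state faster. The estimate of \cite{HMSZ} for a rectangle corresponds to $O(N^{-3/4+\varepsilon})$.

Section~\ref{sec2} treats the continuous problem, Section~\ref{sec3} describes the method, and Section~\ref{sec4} contains the main result and its proof.

\section{Analysis of the Dirichlet Control Problem}\label{sec2}

We write $(\cdot,\cdot)_D$ and $\langle\cdot,\cdot\rangle_F$ for volume and surface integrals, and $\|\cdot\|_D$ for the $L^2(D)$ norm. The Sobolev--Slobodeckij norm and seminorm are $\|\cdot\|_{r,D}$ and $|\cdot|_{r,D}$. The set is omitted when $D=\Omega$. Put $\rho(x)=\dist(x,\Gamma)$ and
\[
\cL w=-\Delta w+\bm\beta\cdot\nabla w,\qquad \cL^*w=-\Delta w-\nabla\cdot(\bm\beta w).
\]
Both operators are coercive on $H_0^1(\Omega)$ by \eqref{beta}. The symbol $\cA=-\Delta+\bm b\cdot\nabla+c$ stands for either of them, and $\cA^*$ for the other.

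We use the following known results.
\begin{description}
\item[(F1)] There is $s_\Omega\in(1/2,1]$ such that, for $1/2<s<s_\Omega$, every $\varphi\in H_0^1(\Omega)$ with $\Delta\varphi\in H^{s-1}(\Omega)$ satisfies $\|\varphi\|_{1+s}\lesssim\|\Delta\varphi\|_{s-1}$ \cite{Dauge}. One can take $s_\Omega=1$ for convex domains, and $s_\Omega=\min\{1,\pi/\omega\}$ for a polygon with largest angle $\omega$.
\item[(F2)] The harmonic extension $\cH v$ of $v\in L^2(\Gamma)$ satisfies
\[
\|\rho^{1/2}\nabla\cH v\|+\|\cH v\|_{L^2(m)}\lesssim\|v\|_\Gamma
\]
for every Borel measure $m$ on $\Omega$ with $m(B(x,r))\lesssim r^{d-1}$ for all $x\in\Gamma$, $r>0$ \cite{Da79,Da80,Kenig}.
\item[(F3)] For $1/2<s<1$, $\cH$ maps $H^{s-1/2}(\Gamma)$ onto the harmonic functions in $H^s(\Omega)$, and its inverse is the trace. These functions satisfy $\rho^{1-s}\nabla\cH v\in L^2(\Omega)$ \cite{JK}.
\item[(F4)] The Hardy inequalities $\|\rho^{-1}\varphi\|\lesssim\|\nabla\varphi\|$ on $H_0^1(\Omega)$ and $\|\rho^{s-1}\varphi\|\lesssim\|\varphi\|_{1-s}$ on $H^{1-s}(\Omega)$, $1/2<s<1$, hold \cite{Grisvard}.
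\end{description}
From now on, $s\in(1/2,s_\Omega)$ is fixed.

\subsection{Study of the state equation}

\begin{lemma}\label{dualreg}
For $\Theta\in L^2(\Omega)$, the solution $\varphi\in H_0^1(\Omega)$ of $\cA^*\varphi=\Theta$ satisfies
\[
\|\varphi\|_{1+s}+\|\rho^{1-s}\nabla^2\varphi\|+\|\partial_n\varphi\|_\Gamma\lesssim\|\rho^{1-s}\Theta\| .
\]
\end{lemma}
\begin{proof}
By (F4), $\|\Theta\|_{s-1}\lesssim\|\rho^{1-s}\Theta\|$. Coercivity bounds $\|\varphi\|_1$, and hence the lower order terms in $L^2(\Omega)$. Now (F1) and the trace theorem bound the first and third terms. On a ball $B$ of radius $r$ with $2B\subset\Omega$, interior regularity applied to $\varphi$ minus an affine function gives
\[
\|\nabla^2\varphi\|_B\lesssim\|\Delta\varphi\|_{2B}+r^{s-1}|\varphi|_{1+s,2B}.
\]
Multiply by $r^{1-s}$, square, and sum over a Whitney covering.
\end{proof}

For $g\in L^2(\Omega)$ and $v\in L^2(\Gamma)$, the \emph{very weak solution} of $\cA w=g$, $w|_\Gamma=v$, is the function $w\in L^2(\Omega)$ defined by
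\begin{equation}\label{vw}
(w,\Theta)=(g,\varphi)-\langle v,\partial_n\varphi\rangle_\Gamma\qquad\forall\,\Theta\in L^2(\Omega),
\end{equation}
with $\varphi$ as in Lemma~\ref{dualreg}. That lemma gives
\begin{equation}\label{vwbound}
\|\rho^{s-1}w\|\lesssim\|g\|+\|v\|_\Gamma .
\end{equation}

Let $\cY=\{w\in H^s(\Omega):\Delta w\in H^{-1}(\Omega)\}$. By (F3), each $w\in\cY$ splits as
\begin{equation}\label{split}
w=\cH(w|_\Gamma)+w_1,\qquad w_1\in H_0^1(\Omega),\quad\Delta w_1=\Delta w .
\end{equation}
Since $\rho^{s-1}\in L^2(\Omega)$, (F3) also shows $\cY\subset W^{1,1}(\Omega)$. Thus a function in $\cY$ has $L^2$ traces on the faces of any simplex in $\overline\Omega$, and can be integrated by parts against Lipschitz functions.

\begin{lemma}\label{statereg}
If $v\in H^{s-1/2}(\Gamma)$ and $g\in L^2(\Omega)$, the very weak solution of $\cL Y=g$, $Y|_\Gamma=v$, belongs to $\cY$ and has trace $v$. If $g=0$, then
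\[
\|Y\|+\|\nabla(Y-\cH v)\|+\|\rho^{3/2}\nabla^2Y\|\lesssim\|v\|_\Gamma .
\]
\end{lemma}
\begin{proof}
By (F2) and (F4), $\|\bm\beta\cdot\nabla\cH v\|_{-1}\lesssim\|v\|_\Gamma$. Let $Y_1\in H_0^1(\Omega)$ solve $\cL Y_1=g-\bm\beta\cdot\nabla\cH v$. Then $\cH v+Y_1$ satisfies \eqref{vw} for $v\in H^{1/2}(\Gamma)$, and for all $v$ by density. So $Y=\cH v+Y_1$, which proves all assertions except the bound on $\nabla^2Y$. For $g=0$, interior regularity on Whitney balls gives $\|\rho^{3/2}\nabla^2Y\|\lesssim\|\rho^{1/2}\nabla Y\|\lesssim\|v\|_\Gamma$.
\end{proof}

\subsection{Study of the control problem}

\begin{lemma}\label{control}
Problem \eqref{cost}--\eqref{state} has a unique solution, characterized by \eqref{adjoint}. Moreover, $z\in H^{1+s}(\Omega)\cap H_0^1(\Omega)$, $u\in H^{s-1/2}(\Gamma)$, and $y\in\cY$.
\end{lemma}
\begin{proof}
By \eqref{vwbound}, $J$ is continuous and uniformly convex. By \eqref{vw}, its gradient is $\gamma u-\partial_nz$. This proves the first statement. Lemma~\ref{dualreg} gives the regularity of $z$, so $\partial_nz$ is in $H^{s-1/2}$ on each face. As $s-1/2<1/2$, it belongs to $H^{s-1/2}(\Gamma)$. The projection preserves this space, and Lemma~\ref{statereg} applies.
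\end{proof}

\section{HDG Formulation and Adaptive Algorithm}\label{sec3}

Let $\cK_0$ be a conforming simplicial mesh of $\Omega$ that satisfies the matching condition of \cite{St08} for newest vertex bisection. Let $\fF$ be the set of its elements and all their descendants, and let $\mathbb T$ be the set of its conforming refinements. For $T\in\fF$ put $h_T=|T|^{1/d}$ and $d_T=\dist(T,\Gamma)$. Bisection has the following properties \cite{BDD,St08}.
\begin{description}
\item[(M1)] Up to translations and dilations by powers of two, $\fF$ contains finitely many simplices. Each generation of $\fF$ is a conforming mesh.
\item[(M2)] If $T'$ is created when $T$ is bisected and conformity is restored, then $h_{T'}\gtrsim h_T$ and $\dist(T,T')\lesssim h_{T'}$.
\item[(M3)] If $\cK_{\ell+1}$ is the coarsest conforming refinement of $\cK_\ell$ in which all elements of $\cM_\ell\subset\cK_\ell$ are bisected, then $\#\cK_n-\#\cK_0\lesssim\sum_{\ell<n}\#\cM_\ell$.
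\end{description}
In a mesh from $\mathbb T$, touching elements have comparable size, disjoint elements satisfy $\dist(T,T')\gtrsim h_T$, and elements disjoint from $\Gamma$ satisfy $d_T\gtrsim h_T$. In particular,
\begin{equation}\label{lip}
h_T\lesssim h_{T'}+\dist(T,T').
\end{equation}

Fix a \emph{grading parameter} $\delta\in(0,1]$. Given a macro mesh $\cK\in\mathbb T$, let $\cT=\cT(\cK)$ be its coarsest conforming refinement such that $h_T\le\delta h_K$ whenever $T\in\cT$, $K\in\cK$, and $T\subset K$. We compute on $\cT$ and mark on $\cK$. Refining $\cK$ refines $\cT(\cK)$. Moreover, with constants independent of $\delta$,
\begin{equation}\label{twolevel}
h_T\simeq\delta h_K\quad\text{for }T\subset K,\qquad\#\cT\simeq\delta^{-d}\,\#\cK .
\end{equation}
Indeed, a new element $T\subset K$ is created while bisecting some $T'\subset K'$ with $h_{T'}>\delta h_{K'}$. Then (M2) and \eqref{lip} give $h_K\lesssim h_{K'}+\dist(K,K')\lesssim h_T/\delta$.

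\subsection{The HDG Formulation}

Fix $k\ge0$. Let $W_h$ and $M_h$ be the discontinuous piecewise polynomials of degree at most $k+1$ on the elements and on the faces of $\cT$. Their $L^2$ projections are $\Pi$ and $P_M$. We write $\ul w=(w,\wh w)$ for members of $X_h=W_h\times M_h$, and $X_h^0$ for the subspace with $\wh w=0$ on $\Gamma$.

It is convenient to eliminate the fluxes. Define $G\ul w\in[\mathcal P^k(T)]^d$ on each element by
\[
(G\ul w,\bm r)_T=-(w,\nabla\cdot\bm r)_T+\langle\wh w,\bm r\cdot\bm n\rangle_{\partial T}\qquad\forall\,\bm r\in[\mathcal P^k(T)]^d,
\]
and set $a_T(\ul w,\ul\phi)=(G\ul w,G\ul\phi)_T+h_T^{-1}\langle w-\wh w,\phi-\wh\phi\rangle_{\partial T}$. Following \cite{HMSZ}, choose a constant $\tau_2>\frac12\|\bm\beta\|_{L^\infty}$ and put $\tau_1=\tau_2+\bm\beta\cdot\bm n$. For $\ul w\in X_h$ and $\ul\phi\in X_h^0$, let
\begin{equation}\label{B}
\begin{split}
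\sB(\ul w,\ul\phi)&=\sum_{T}\Big[a_T(\ul w,\ul\phi)+(\bm\beta\cdot\nabla w,\phi)_T+\langle w-\wh w,\tau_2\phi-\tau_1\wh\phi\rangle_{\partial T}\Big]\\
&=\sum_{T}\Big[a_T(\ul w,\ul\phi)-(w,\nabla\cdot(\bm\beta\phi))_T+\langle\phi-\wh\phi,\tau_1w-\tau_2\wh w\rangle_{\partial T}\Big].
\end{split}
\end{equation}
The two expressions differ by $\sum_T\langle\bm\beta\cdot\bm n\,\wh w,\wh\phi\rangle_{\partial T}=0$. Averaging them shows $\sB(\ul\phi,\ul\phi)\ge\sum_Ta_T(\ul\phi,\ul\phi)$, so $\sB$ is positive definite on $X_h^0$.

The method finds $(\ul y_h,\ul z_h,u_h)\in X_h\times X_h^0\times U_{ad}$ with $\wh y_h=P_Mu_h$ on $\Gamma$ and
\begin{subequations}\label{hdg}
\begin{align}
\sB(\ul y_h,\ul\phi)&=(f,\phi)&&\forall\,\ul\phi\in X_h^0,\label{hdga}\\
\sB(\ul\psi,\ul z_h)&=(y_h-y_d,\psi)-\langle\wh\psi,\wh{\bm p}_h\cdot\bm n\rangle_\Gamma&&\forall\,\ul\psi\in X_h,\label{hdgb}\\
u_h&=P_{[u_a,u_b]}(-\gamma^{-1}\wh{\bm p}_h\cdot\bm n).\label{hdgc}
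\end{align}
\end{subequations}
Here $\wh{\bm p}_h\cdot\bm n=-G\ul z_h\cdot\bm n+(h_T^{-1}+\tau_2)z_h$ on $\Gamma$. With this definition, \eqref{hdgb} holds automatically for test functions supported on boundary faces.

System \eqref{hdg} is the optimality system for minimizing \eqref{cost} subject to \eqref{hdga}, so it has a unique solution. The constraints are treated by variational discretization \cite{Hinze}. Without constraints, $u_h$ is a piecewise polynomial, and \eqref{hdg} is the method of \cite{HMSZ} with $\bm q_h=-G\ul y_h$, $\bm p_h=-G\ul z_h$, and $h$ replaced by $h_T$.

\subsection{The estimator and the algorithm}

For the equation $\cA w=g$ and a pair $\ul w\in X_h$, define
\[
R_T(\ul w,g)=h_T\|g-\cA w\|_T+h_T^{1/2}\|[\partial_nw]\|_{\partial T\setminus\Gamma}+h_T^{-1/2}\|w-\wh w\|_{\partial T},
\]
where $[\partial_nw]$ is the jump of the normal derivative. It is understood that $\cA=\cL$ for state variables and $\cA=\cL^*$ for adjoint variables. Introduce the weights
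\[
\mu_T^\delta=h_T^2(h_T+\delta d_T)^{2s-2},\qquad\nu_T^\delta=h_T^2(h_T+\delta d_T)^{-3}.
\]
The indicator of $K\in\cK$ is
\[
\eta_K^2=\sum_{T\in\cT,\,T\subset K}\Big[\mu_T^\delta\Big(R_T(\ul y_h,f)^2+h_T^{-1}\|u_h-P_Mu_h\|_{\partial T\cap\Gamma}^2\Big)+\nu_T^\delta R_T(\ul z_h,y_h-y_d)^2\Big].
\]
For $\cS\subset\cK$ write $\eta(\cS)^2=\sum_{K\in\cS}\eta_K^2$, and let $\eta=\eta(\cK)$.

Given $\theta\in(0,1)$, the algorithm repeats the following steps for $\ell=0,1,\dots$
\begin{enumerate}
\item Solve \eqref{hdg} on $\cT_\ell=\cT(\cK_\ell)$ and compute the estimator $\eta_\ell$.
\item Choose $\cM_\ell\subset\cK_\ell$ of minimal cardinality with $\eta_\ell(\cM_\ell)^2\ge\theta\eta_\ell^2$ (D\"orfler marking \cite{Dorfler}).
\item Bisect the elements of $\cM_\ell$ and restore conformity, as in (M3), to obtain $\cK_{\ell+1}$.
\end{enumerate}

\section{Error Analysis}\label{sec4}

\subsection{Assumptions and Main Result}

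We keep the assumptions made so far: $\Omega$ is a Lipschitz polygon or polyhedron, \eqref{beta} holds, $f,y_d\in L^2(\Omega)$, $1/2<s<s_\Omega$, and $\cK_0$ satisfies the matching condition. Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega,\cK_0,\bm\beta,\tau_2,\gamma,k,s$. In particular, they do not depend on $\delta$.

For $T\in\fF$, the local approximation errors for the equation $\cA w=g$ are
\begin{align*}
\alpha_T(w)&=h_T^{-1}\|w-\Pi w\|_T+h_T^{-1/2}\|w-\Pi w\|_{\partial T},\\
\varepsilon_T(w,g)&=\alpha_T(w)+h_T\|(1-\Pi)(g-\cA\Pi w)\|_T .
\end{align*}
The last term is the oscillation. Note that $\varepsilon_T$ is a seminorm in the pair $(w,g)$. With $\mu_T=\mu_T^1$ and $\nu_T=\nu_T^1$, set
\[
E_T^2=\mu_T\,\varepsilon_T(y,f)^2+\nu_T\,\varepsilon_T(z,y-y_d)^2,\qquad E(\cT)^2=\sum_{T\in\cT}E_T^2 .
\]
These quantities involve neither $\delta$ nor the discrete solution. Away from $\Gamma$, their volume terms are equivalent to $\|\rho^{s-1}(y-\Pi y)\|_T$ and $\|\rho^{-3/2}(z-\Pi z)\|_T$. At $\Gamma$ the second becomes $h_T^{-3/2}\|z-\Pi z\|_T$, which scales like the $L^2(\Gamma)$ norm of a normal derivative. The rate $t>0$ is attainable by some sequence of bisection meshes precisely when
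\[
\mathbb A_t:=\sup_{N\ge\#\cK_0}N^t\min_{\cT\in\mathbb T,\ \#\cT\le N}E(\cT)<\infty .
\]
No grading condition is imposed on the meshes in this minimum.

\begin{theorem}\label{main}
Under the above assumptions the following statements hold.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1]$ and every $\cK\in\mathbb T$,
\[
\|u-u_h\|_\Gamma+\|\rho^{s-1}(y-y_h)\|\lesssim\eta .
\]
In particular, $\|y-y_h\|\lesssim\eta$.
\item[(b)] There is $\delta_0\in(0,1)$ such that for every $\delta\le\delta_0$ and every $\cK\in\mathbb T$,
\[
C_\delta^{-1}E(\cT(\cK))\le\eta\le C_\delta E(\cT(\cK)).
\]
\item[(c)] For every $\theta\in(0,1)$ there is $\delta_\theta\in(0,\delta_0]$ with the following property. If $\delta\le\delta_\theta$, there are $C>0$ and $q\in(0,1)$ such that
\[
\eta_{\ell+n}\le Cq^n\eta_\ell\qquad(\ell,n\ge0).
\]
Moreover, for every $t>0$,
\[
\sup_\ell\,(\#\cT_\ell)^t\eta_\ell\le C_t\,\mathbb A_t ,
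\]
and the left side is finite only if $\mathbb A_t$ is finite.
\end{enumerate}
The thresholds and constants do not depend on the meshes, on $f$ and $y_d$, or on $u_a$ and $u_b$. The constants in (c) depend on $\delta$ and $\theta$.
\end{theorem}

Part (a) with $\delta=1$ covers every bisection mesh. Parts (a) and (b) together give a best approximation estimate for the control and the state. The lower bound in (b) concerns $E$, which includes the adjoint state; we do not claim that $\eta$ is bounded by the control error alone.

In two dimensions we can identify the rate.

\begin{corollary}\label{cor}
Let $d=2$, and let $\bm\beta,f,y_d$ be smooth on $\overline\Omega$. Suppose there is a finite set $Z\subset\Gamma$, containing the corners, such that one of the identities $u=u_a$, $u=u_b$, $u=\gamma^{-1}\partial_nz$ holds on each component of $\Gamma\setminus Z$. (This is automatic without control constraints.) If $\delta\le\delta_\theta$, the solution on $\cT_\ell$ satisfies
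\[
\|u-u_h\|_\Gamma+\|y-y_h\|=O\big((\#\cT_\ell)^{-t}\big)
\]
with $t=(k+2)/2$ if $k\ge1$, and with any $t<1$ if $k=0$.
\end{corollary}

The exponent $(k+2)/2$ cannot be increased unless $y$ is a polynomial of degree at most $k+1$. Otherwise there is a ball on which $\nabla^{k+2}y$ is bounded away from zero. Taylor's formula gives $\|y-\Pi y\|_T\ge c\,h_T^{k+3}$ on the small elements in this ball, and H\"older's inequality gives $\|y-\Pi y\|\ge c\,(\#\cT)^{-(k+2)/2}$.

\subsection{Preliminary material}

If $D$ is a union of elements of $\cT$, then $R(\ul w,g;D)$ and $\varepsilon(w,g;D)$ denote the $\ell^2$ sums of the local quantities over $T\subset D$. We write $T^*$ for a patch of finitely many layers of elements around $T$. The number of layers may change between formulas, but it is bounded by an absolute constant. The weights are comparable on $T^*$, and
\begin{equation}\label{weights}
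\mu_T\le\mu_T^\delta\le\delta^{-3}\mu_T,\qquad\nu_T\le\nu_T^\delta\le\delta^{-3}\nu_T,\qquad\mu_T^\delta\le h_T^{2s},\qquad\nu_T^\delta\le h_T^{-1}.
\end{equation}
The usual projection estimates give
\begin{equation}\label{approx}
\alpha_T(w)\lesssim\min\big\{h_T^{-1}\|w\|_T+h_T^{-1/2}\|w\|_{\partial T},\ |w|_{1,T},\ h_T^s|w|_{1+s,T},\ h_T|w|_{2,T}\big\}.
\end{equation}

For $\ul w\in X_h$ put
\[
\|\ul w\|_{0,T}=\|w\|_T+h_T^{1/2}\|\wh w\|_{\partial T},\qquad\en{\ul w}_T=\|\nabla w\|_T+h_T^{-1/2}\|w-\wh w\|_{\partial T}.
\]
Inverse estimates give $\|G\ul w-\nabla w\|_T\lesssim h_T^{-1/2}\|w-\wh w\|_{\partial T}$, and hence
\[
a_T(\ul w,\ul w)^{1/2}\simeq\en{\ul w}_T\lesssim h_T^{-1}\|\ul w\|_{0,T}.
\]
Because the traces have degree $k+1$, a continuous $\Phi\in W_h$ can be identified with the pair formed by $\Phi$ and its trace. Let $Q\ul w\in W_h\cap H^1(\Omega)$ be obtained by averaging the nodal values of $w$. When $\ul w\in X_h^0$, the values at boundary nodes are set to zero. The averaging estimate of \cite{KP} reads
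\begin{equation}\label{avg}
h_T^{-1}\|\ul w-Q\ul w\|_{0,T}\lesssim\sum_{T'\subset T^*}h_{T'}^{-1/2}\|w-\wh w\|_{\partial T'} .
\end{equation}

Let $\sB_\cL=\sB$ and $\sB_{\cL^*}(\ul w,\ul\phi)=\sB(\ul\phi,\ul w)$. Whenever $\cA=\cL^*$, all boundary data are zero. By \eqref{B}, in both cases
\begin{equation}\label{BA}
\sB_\cA(\ul w,\ul\phi)=\sum_T\Big[a_T(\ul w,\ul\phi)+(\bm b\cdot\nabla w+cw,\phi)_T+\langle w-\wh w,\tau\phi-(\tau+\bm b\cdot\bm n)\wh\phi\rangle_{\partial T}\Big]
\end{equation}
with $\tau=\tau_2$ or $\tau=\tau_1$. For $w\in\cY$ set $Iw=(\Pi w,P_Mw)$. The next lemma estimates the consistency error without using traces of $\nabla w$. The idea of doing this with bubble functions is due to Gudi \cite{Gudi}.

\begin{lemma}\label{cons}
For $\ul w\in X_h$, $\ul\phi\in X_h^0$, and $g\in L^2(\Omega)$,
\begin{equation}\label{c1}
|\sB_\cA(\ul w,\ul\phi)-(g,\phi)|\lesssim\sum_TR_T(\ul w,g)\,h_T^{-1}\|\ul\phi\|_{0,T}.
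\end{equation}
If $w\in\cY$ and $\cA w=g\in L^2(\Omega)$, then for $\Phi\in W_h\cap H_0^1(\Omega)$ and $\ul\phi\in X_h^0$,
\begin{align}
R_T(Iw,g)&\lesssim\varepsilon(w,g;T^*),\label{c2}\\
\sB_\cA(Iw,\Phi)-(g,\Phi)&=(w-\Pi w,\nabla\cdot(\bm b\Phi)-c\Phi),\label{c3}\\
|\sB_\cA(Iw,\ul\phi)-(g,\phi)|&\lesssim\sum_T\varepsilon(w,g;T^*)\big(\en{\ul\phi}_T+\|\phi\|_T\big).\label{c4}
\end{align}
\end{lemma}
\begin{proof}
In \eqref{BA}, write $G\ul w=\nabla w+(G\ul w-\nabla w)$ and use
\[
(\nabla w,G\ul\phi)_T=-(\Delta w,\phi)_T+\langle\partial_nw,\wh\phi\rangle_{\partial T}.
\]
This produces the element residual and the jumps $[\partial_nw]$. All remaining terms are controlled by $w-\wh w$, so inverse estimates give \eqref{c1}.

Since $w\in W^{1,1}(\Omega)$, we have
\begin{equation}\label{weak}
(\nabla w,\nabla\Phi)+(\bm b\cdot\nabla w+cw,\Phi)=(g,\Phi)
\end{equation}
for every Lipschitz $\Phi$ vanishing on $\Gamma$. If $\Phi$ is also a piecewise polynomial of bounded degree, elementwise integration by parts gives
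\begin{multline*}
\sum_T(g-\cA\Pi w,\Phi)_T-\sum_{F\not\subset\Gamma}\langle[\partial_n\Pi w],\Phi\rangle_F\\
=\sum_T\Big[(w-\Pi w,\cA^*\Phi)_T+\langle w-\Pi w,(\nabla\Phi+\bm b\Phi)\cdot\bm n\rangle_{\partial T}\Big].
\end{multline*}
The right side is bounded by $C\sum_T\alpha_T(w)h_T^{-1}\|\Phi\|_T$. As in \cite{Verfurth}, first take for $\Phi$ an element bubble times $\Pi(g-\cA\Pi w)$, and then a face bubble times a polynomial extension of $[\partial_n\Pi w]$. This bounds the first two terms of $R_T(Iw,g)$. For the third, use $\Pi w-P_Mw=P_M(\Pi w-w)$. This proves \eqref{c2}.

For $\Phi\in W_h\cap H_0^1(\Omega)$ we have $a_T(Iw,\Phi)=(\nabla w,\nabla\Phi)_T$. The other terms in \eqref{BA} sum to $(\Pi w,-\nabla\cdot(\bm b\Phi)+c\Phi)$. Subtracting \eqref{weak} gives \eqref{c3}. Finally, \eqref{c4} follows by applying \eqref{c3} to $Q\ul\phi$, and \eqref{c1}, \eqref{c2}, \eqref{avg} to $\ul\phi-Q\ul\phi$.
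\end{proof}

The following estimate is the reason that no logarithm appears.

\begin{lemma}\label{carleson}
Let $\cT\in\mathbb T$ and $v\in H^{s-1/2}(\Gamma)$, and let $Y$ solve $\cL Y=0$, $Y|_\Gamma=v$. Then
\[
\sum_{T\in\cT}\nu_T^{-1}\big(\alpha_T(\cH v)^2+\varepsilon_T(Y,0)^2\big)\lesssim\|v\|_\Gamma^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat $Y$, since $\cH v$ is the case $\bm\beta=0$. As $\bm\beta$ is Lipschitz, the oscillation is at most $Ch_T^2\|\nabla\Pi Y\|_T\lesssim h_T\|Y\|_T$. Its contribution is therefore bounded by $C\|Y\|^2$. If $T$ does not touch $\Gamma$, then \eqref{approx} gives $\nu_T^{-1}\alpha_T(Y)^2\lesssim\|\rho^{3/2}\nabla^2Y\|_T^2$. If $T$ touches $\Gamma$, then $\nu_T^{-1}=h_T$ and
\[
\nu_T^{-1}\alpha_T(Y)^2\lesssim h_T\|\nabla(Y-\cH v)\|_T^2+h_T^{-1}\|\cH v\|_T^2+\|\cH v\|_{\partial T\cap\Omega}^2+\|v\|_{\partial T\cap\Gamma}^2 .
\]
By Lemma~\ref{statereg} and (F2), it remains to show that
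\[
m=\sum_{T\cap\Gamma\ne\emptyset}\big(h_T^{-1}dx|_T+dS|_{\partial T\cap\Omega}\big)
\]
satisfies $m(B(x,r))\lesssim r^{d-1}$. By shape regularity, a bounded number of elements with $h_T>r$ meet the ball, and each contributes at most $Cr^{d-1}$. An element with $h_T\le r$ contributes at most $Ch_T^{d-1}$, and it touches a boundary face of comparable size. Hence these elements contribute at most $C|\Gamma\cap B(x,Cr)|\lesssim r^{d-1}$ in total.
\end{proof}

For $K\in\cK$, let $D_K$ be the union of the macro elements touching $K$, and put $\omega_K=h_K+d_K$. We have $\rho\lesssim\omega_K$ on $D_K$. By \eqref{twolevel}, every $T\in\cT$ with $T\subset D_K$ satisfies
\begin{equation}\label{macrow}
\mu_T^\delta\simeq\bar\mu_K:=\delta^{2s}h_K^2\omega_K^{2s-2},\qquad\nu_T^\delta\simeq\bar\nu_K:=\delta^{-1}h_K^2\omega_K^{-3}.
\end{equation}

\subsection{Proof of Main Result}

The proof has seven steps. Let $\tilde y$ be the exact state for the control $u_h$, and let $\tilde z\in H_0^1(\Omega)$ solve $\cL^*\tilde z=y_h-y_d$.

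\subsubsection{Step 1: An error representation}

Suppose $\ul w_h\in X_h$ satisfies
\begin{equation}\label{disc}
\sB_\cA(\ul w_h,\ul\phi)=(g,\phi)\quad\forall\,\ul\phi\in X_h^0,\qquad\wh w_h=P_Mv\ \text{ on }\Gamma .
\end{equation}
Let $\tilde w$ be the very weak solution with data $(g,v)$, and define
\[
\mathcal R_T(\psi)=(g-\cA w_h,\psi)_T-\tfrac12\langle[\partial_nw_h],\psi\rangle_{\partial T\setminus\Gamma}+\langle w_h-\wh w_h,(\nabla\psi+\bm b\psi)\cdot\bm n\rangle_{\partial T}-\langle v-P_Mv,\partial_n\psi\rangle_{\partial T\cap\Gamma}.
\]
Let $I_1$ be the piecewise linear nodal interpolant, which is defined on $H^{1+s}(\Omega)$.

\begin{lemma}\label{repr}
For $\Theta$ and $\varphi$ as in Lemma~\ref{dualreg},
\begin{equation}\label{r1}
(\tilde w-w_h,\Theta)=\sum_{T\in\cT}\mathcal R_T(\varphi-I_1\varphi).
\end{equation}
For every subset $\cT'\subset\cT$,
\begin{equation}\label{r2}
\sum_{T\in\cT'}|\mathcal R_T(\varphi-I_1\varphi)|\lesssim\Big(\sum_{T\in\cT'}\mu_T\big(R_T(\ul w_h,g)^2+h_T^{-1}\|v-P_Mv\|^2_{\partial T\cap\Gamma}\big)\Big)^{1/2}\|\rho^{1-s}\Theta\| .
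\end{equation}
\end{lemma}
\begin{proof}
The gradient of $\varphi\in H^{1+s}(\Omega)$ has single-valued $L^2$ traces on the faces. Integrate $(w_h,\cA^*\varphi)$ by parts on each element and subtract the result from \eqref{vw}. This gives $(\tilde w-w_h,\Theta)=\sum_T\mathcal R_T(\varphi)$. For $\Phi=I_1\varphi$, the function $\partial_n\Phi$ is constant on each face, so \eqref{BA} gives
\[
\sum_T\mathcal R_T(\Phi)=(g,\Phi)-\sB_\cA(\ul w_h,\Phi)=0 .
\]
This proves \eqref{r1}. For $\psi=\varphi-I_1\varphi$, the quantity
\[
h_T^{-1}\|\psi\|_T+h_T^{-1/2}\|\psi\|_{\partial T}+h_T^{1/2}\|\nabla\psi\|_{\partial T}
\]
is bounded by $Ch_T^s|\varphi|_{1+s,T}=C\mu_T^{1/2}|\varphi|_{1+s,T}$ if $T$ touches $\Gamma$. Otherwise it is bounded by $Ch_T|\varphi|_{2,T}\lesssim\mu_T^{1/2}\|\rho^{1-s}\nabla^2\varphi\|_T$. Now use the Cauchy--Schwarz inequality and Lemma~\ref{dualreg}.
\end{proof}

Applying the lemma to \eqref{hdga} gives
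\begin{equation}\label{ytilde}
\|\rho^{s-1}(\tilde y-y_h)\|\lesssim\eta .
\end{equation}

\subsubsection{Step 2: The boundary flux and the proof of (a)}

\begin{lemma}\label{flux}
We have $\|\partial_n\tilde z+\wh{\bm p}_h\cdot\bm n\|_\Gamma\lesssim\eta$.
\end{lemma}
\begin{proof}
Put $g=y_h-y_d$. Let $v\in H^{1/2}(\Gamma)$, and let $Y$ be as in Lemma~\ref{carleson}. By \eqref{vw}, and by \eqref{hdgb} with $\ul\psi=IY$,
\[
-\langle v,\partial_n\tilde z+\wh{\bm p}_h\cdot\bm n\rangle_\Gamma=(g,Y-\Pi Y)+\sB(IY,\ul z_h).
\]
Apply \eqref{c3} to $\sB(IY,Q\ul z_h)$, and note that $(\Delta z_h,Y-\Pi Y)_T=0$. The right side becomes
\[
\sum_T\big(g-\cL^*z_h+\nabla\cdot(\bm\beta(Q\ul z_h-z_h)),\,Y-\Pi Y\big)_T+\sB(IY,\ul z_h-Q\ul z_h).
\]
By \eqref{avg}, \eqref{c1}, and \eqref{c2}, its absolute value is at most
\[
C\sum_T\varepsilon(Y,0;T^*)\,R(\ul z_h,g;T^*).
\]
Lemma~\ref{carleson} and \eqref{weights} bound this by $C\eta\|v\|_\Gamma$. Since $H^{1/2}(\Gamma)$ is dense in $L^2(\Gamma)$, the result follows.
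\end{proof}

Add the variational inequalities
\[
\langle\gamma u-\partial_nz,u_h-u\rangle_\Gamma\ge0,\qquad\langle\gamma u_h+\wh{\bm p}_h\cdot\bm n,u-u_h\rangle_\Gamma\ge0,
\]
and use $-\langle\partial_n(z-\tilde z),u_h-u\rangle_\Gamma=(y-y_h,\tilde y-y)$. We obtain
\[
\gamma\|u-u_h\|_\Gamma^2+\|y-\tilde y\|^2\le\|\partial_n\tilde z+\wh{\bm p}_h\cdot\bm n\|_\Gamma\|u-u_h\|_\Gamma+\|\tilde y-y_h\|\,\|y-\tilde y\| .
\]
Lemma~\ref{flux} and \eqref{ytilde} give $\|u-u_h\|_\Gamma\lesssim\eta$. Then \eqref{vwbound} for $y-\tilde y$, together with \eqref{ytilde}, proves (a).

\subsubsection{Step 3: A local energy estimate}

From here on, $\delta$ is small enough that $T^*\subset D_K$ for all $T\in\cT$ within distance $c_0h_K$ of $K$, where $c_0>0$ is a small fixed constant. We also require that the elements of $\cT$ touching $K$ lie within distance $c_0h_K/2$ of $K$. The next lemma is an HDG version of the local estimate of Nitsche and Schatz \cite{NS}.

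\begin{lemma}\label{local}
Let $\ul w_h$ satisfy \eqref{disc}. Let $w\in\cY$ with $\cA w\in L^2(\Omega)$ and $\cA w=g$ on $D_K$. Then
\[
R(\ul w_h,g;K)\lesssim\varepsilon(w,g;D_K)+h_K^{-1}\|w-w_h\|_{D_K}+(\delta h_K)^{-1/2}\|w-v\|_{\Gamma\cap D_K}+\delta R(\ul w_h,g;D_K).
\]
\end{lemma}
\begin{proof}
Let $\ul\xi\in X_h^0$ be $Iw-\ul w_h$ with its trace on $\Gamma$ replaced by zero. The discarded trace is $P_M(w-v)$. Choose a Lipschitz function $0\le\chi\le1$ with $|\nabla\chi|\lesssim h_K^{-1}$, equal to one within distance $c_0h_K/2$ of $K$ and zero beyond distance $c_0h_K$. Let $\chi_T$ and $\chi_F$ be its maxima on elements and faces. Define $\ul\phi\in X_h^0$ by
\[
\phi|_T=\chi_T^2\xi,\qquad\wh\phi|_F=\chi_F^2\wh\xi .
\]
For $F\subset\partial T$ we have $0\le\chi_T^2-\chi_F^2\lesssim\chi_Th_T/h_K$. Therefore
\[
\en{\ul\phi-\chi_T^2\ul\xi}_T\lesssim\chi_Th_K^{-1}\|\ul\xi\|_{0,T},\qquad\|\ul\phi\|_{0,T}\le\chi_T^2\|\ul\xi\|_{0,T}.
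\]
The lower order terms of $\sB_\cA(\ul\xi,\ul\phi)$ on $T$ are bounded by $C(\en{\ul\xi}_T+\|\xi\|_T)\|\ul\phi\|_{0,T}$. With all sums restricted to $\chi_T>0$, Young's inequality gives
\[
\sum\chi_T^2\en{\ul\xi}_T^2\lesssim|\sB_\cA(\ul\xi,\ul\phi)|+h_K^{-2}\sum\|\ul\xi\|_{0,T}^2 .
\]
By \eqref{disc} and \eqref{c4}, in which only the values of $\cA w$ on $D_K$ occur,
\[
|\sB_\cA(\ul\xi,\ul\phi)|\lesssim\sum\big(\varepsilon(w,g;T^*)+h_T^{-1/2}\|w-v\|_{\partial T\cap\Gamma}\big)\big(\chi_T\en{\ul\xi}_T+h_K^{-1}\|\ul\xi\|_{0,T}\big).
\]
Since $\xi=\Pi(w-w_h)$, we also have
\[
\|\ul\xi\|_{0,T}\lesssim\|\xi\|_T+h_T^{1/2}\|\xi-\wh\xi\|_{\partial T\setminus\Gamma}\lesssim\|w-w_h\|_T+h_T\big(\alpha_T(w)+R_T(\ul w_h,g)\big).
\]
These three estimates and $h_T\simeq\delta h_K$ bound $(\sum\chi_T^2\en{\ul\xi}_T^2)^{1/2}$ by the right side of the assertion. For $T\subset K$, inverse estimates give
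\[
R_T(\ul w_h,g)\lesssim R_T(Iw,g)+h_T^{-1/2}\|w-v\|_{\partial T\cap\Gamma}+\|\xi\|_T+\sum_{T'\cap T\ne\emptyset}\en{\ul\xi}_{T'} .
\]
Here $\chi_{T'}=1$, and \eqref{c2} completes the proof.
\end{proof}

\subsubsection{Step 4: A splitting of the adjoint error}

Applying Lemma~\ref{local} directly to $\tilde z$ would require a bound for $\sum_K\omega_K^{-3}\|\tilde z-z_h\|_{D_K}^2$. For an error that behaves like $\rho$, this sum grows logarithmically under refinement at the boundary. We therefore remove, on each patch, the part of the error generated at much larger scales. That part is regular on the patch.

\begin{lemma}\label{splitting}
There are functions $\zeta_K\in H^{1+s}(\Omega)\cap H_0^1(\Omega)$ with $\Delta\zeta_K\in L^2(\Omega)$ such that $z_K=z-\zeta_K$ satisfies $\cL^*z_K=y_h-y_d$ on $D_K$, and
\[
\sum_{K\in\cK}\bar\nu_K\Big(h_K^{-2}\|z_K-z_h\|_{D_K}^2+\varepsilon(\zeta_K,y-y_h;D_K)^2\Big)\lesssim\delta^{2s-1}\eta^2 .
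\]
\end{lemma}
\begin{proof}
Let $\cS_j=\{K\in\cK:2^{-j-1}<\omega_K\le2^{-j}\}$, let $A_j$ be the union of these elements, and put $\sigma_j=\eta(\cS_j)$. Only the finitely many indices with $\cS_j\ne\emptyset$ are used. They satisfy $2^j\gtrsim1$.

Apply Lemma~\ref{repr} to the adjoint equation, and define $e_j\in L^2(\Omega)$ by
\[
(e_j,\cL\varphi)=\sum_{T\subset A_j}\mathcal R_T(\varphi-I_1\varphi)\qquad\text{for all }\varphi\in H_0^1(\Omega)\text{ with }\Delta\varphi\in L^2(\Omega).
\]
Then $\tilde z-z_h=\sum_je_j$. Since $\bar\mu_K/\bar\nu_K=(\delta\omega_K)^{2s+1}$, estimate \eqref{r2} gives
\begin{equation}\label{ej}
\|\rho^{s-1}e_j\|\lesssim(\delta2^{-j})^{s+1/2}\sigma_j .
\end{equation}

\emph{Regularity away from $A_j$.} By \eqref{lip}, $\omega_K\lesssim\omega_{K'}+\dist(K,K')$. Hence there is a fixed integer $n$ such that
\[
U_j=\bigcup\{D_K:K\in\cS_i,\ i>j+n\}
\]
has distance at least $c2^{-j}$ from $A_j$. Choose smooth cutoffs $\chi_j$ and $\chi$ on the scale $2^{-j}$, with $\chi_j=1$ near $U_j$ and $\chi=1$ near $\supp\chi_j$. We arrange that $\supp\chi$ misses $A_j$ and that $\rho\lesssim2^{-j}$ on $\supp\chi$. If $U_j$ is empty, take both cutoffs to be zero.

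As $\chi\varphi$ vanishes on $A_j$, we have $(e_j,\cL(\chi\varphi))=0$. By Hardy's inequality,
\[
|(\chi e_j,\cL\varphi)|=|(e_j,2\nabla\chi\cdot\nabla\varphi+\varphi\Delta\chi-\varphi\,\bm\beta\cdot\nabla\chi)|\lesssim2^j\|e_j\|_{\supp\chi}\|\nabla\varphi\| .
\]
The Lax--Milgram lemma and the uniqueness of solutions by transposition show that $\chi e_j\in H_0^1(\Omega)$, with $\|\chi e_j\|_1\lesssim2^j\|e_j\|_{\supp\chi}$. Since $\cL^*e_j=0$ in $\Omega\setminus A_j$, it follows that
\[
\|\chi_je_j\|_1\lesssim2^j\|e_j\|_{\supp\chi},\qquad\|\Delta(\chi_je_j)\|\lesssim2^{2j}\|e_j\|_{\supp\chi}.
\]
Now (F1), the inequality $\|\cdot\|_{s-1}\lesssim\|\cdot\|_{-1}^{1-s}\|\cdot\|^s$, and \eqref{ej} yield
\begin{equation}\label{far}
\|\chi_je_j\|_{1+s}\lesssim2^{j(1+s)}2^{-j(1-s)}\|\rho^{s-1}e_j\|\lesssim2^{j(s-1/2)}\sigma_j .
\end{equation}

\emph{Definition of $\zeta_K$.} For $K\in\cS_i$ set
\[
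\zeta_K=\zeta^i:=z-\tilde z+\sum_{j<i-n}\chi_je_j .
\]
On $D_K$ we then have $\cL^*z_K=y_h-y_d$ and $z_K-z_h=\sum_{j\ge i-n}e_j$.

\emph{The first sum.} For $K\in\cS_i$ we have $\bar\nu_Kh_K^{-2}\simeq\delta^{-1}2^{3i}$, and $\rho\lesssim2^{-i}$ on $D_K$. The patches have bounded overlap, so \eqref{ej} gives
\begin{equation}\label{sum1}
\Big(\sum_{K\in\cS_i}\bar\nu_Kh_K^{-2}\|z_K-z_h\|_{D_K}^2\Big)^{1/2}\lesssim\delta^s\sum_{j\ge i-n}2^{-(j-i)(s+1/2)}\sigma_j .
\end{equation}

\emph{The second sum.} By \eqref{approx} and $(1-\Pi)\Delta\Pi=0$,
\[
\varepsilon_T(\zeta^i,y-y_h)\lesssim h_T^s\|\zeta^i\|_{1+s,T}+h_T\|y-y_h\|_T .
\]
For $T\subset D_K$ we have $\bar\nu_K\lesssim h_T^{-1}$ and $h_T\lesssim\delta2^{-i}$. Also, $\|z-\tilde z\|_{1+s}\lesssim\|y-y_h\|\lesssim\eta$ by (a). Together with \eqref{far}, this gives
\begin{equation}\label{sum2}
\Big(\sum_{K\in\cS_i}\bar\nu_K\varepsilon(\zeta_K,y-y_h;D_K)^2\Big)^{1/2}\lesssim\delta^{s-1/2}\Big(2^{-i(s-1/2)}\eta+\sum_{j<i-n}2^{-(i-j)(s-1/2)}\sigma_j\Big).
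\end{equation}
Square \eqref{sum1} and \eqref{sum2} and sum over $i$. Since $s>1/2$ and $\sum_j\sigma_j^2=\eta^2$, Young's convolution inequality proves the lemma.
\end{proof}

\subsubsection{Step 5: Decay of the local errors under bisection}

Let $\fF_n(T)$ be the set of the $2^n$ descendants of $T$ after $n\ge0$ bisections.

\begin{lemma}\label{decay}
Let $T\in\cT\in\mathbb T$, and let $w\in\cY$ with $\cA w\in L^2(\Omega)$ and $\cA w=g$ on $T^*$. For an arbitrary $\ul w_h\in X_h$, put
\[
m_T=R(\ul w_h,g;T^*)+h_T^{-1}\|w-w_h\|_{T^*}+h_T^{-1/2}\|w-\wh w_h\|_{\Gamma\cap T^*}.
\]
Then, with $\vartheta=2^{-n/d}$,
\begin{equation}\label{d1}
\sum_{T'\in\fF_n(T)}\mu_{T'}\varepsilon_{T'}(w,g)^2\lesssim\vartheta^{2s-1}\mu_Tm_T^2 .
\end{equation}
If $w\in H_0^1(\Omega)$ and $\ul w_h\in X_h^0$, the same estimate holds with $\nu$ in place of $\mu$.
\end{lemma}
\begin{proof}
Write $h=h_T$. For $T'\in\fF_n(T)$ we have $h_{T'}=\vartheta h$ and $d_{T'}\ge d_T$. Hence
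\begin{equation}\label{wd}
\mu_{T'}\le\vartheta^{2s}\mu_T,\qquad\nu_{T'}\le\vartheta^{-1}\nu_T,\qquad\mu_{T'}\nu_{T'}\le(\vartheta h)^{2s-1}.
\end{equation}
With $\Pi$ now the projection on $T'$, we have
\[
(1-\Pi)(g-\cA\Pi w)=(1-\Pi)\big(g-\cA w_h-(\bm b\cdot\nabla+c)\Pi(w-w_h)\big).
\]
So the oscillation on $T'$ is at most
\begin{equation}\label{osc}
\vartheta h\|g-\cA w_h\|_{T'}+C\min\big\{\|w-w_h\|_{T'},\ \vartheta h\|w-w_h\|_{1,T'}\big\}.
\end{equation}

\emph{Proof of \eqref{d1}.} By \eqref{wd} and \eqref{osc}, only the terms $\alpha_{T'}(w)$ remain. Let $D$ be the union of the elements touching $T$. Choose a smooth cutoff $\chi$ on the scale $h$ that equals one near $T$ and vanishes near $\overline\Omega\setminus D$. Its support is chosen to miss $\Gamma$ if $T$ does. Set $e=w-Q\ul w_h$. By \eqref{split},
\[
\chi e=\cH v+e_1,\qquad v=\chi e|_\Gamma,\qquad e_1\in H_0^1(\Omega).
\]
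By \eqref{avg}, $h^{-1}\|e\|_D+h^{-1/2}\|v\|_\Gamma\lesssim m_T$.

For $\Phi\in C_c^\infty(\Omega)$, we have in the sense of distributions
\[
\langle-\Delta(\chi e),\Phi\rangle=\langle\cA e,\chi\Phi\rangle+\big(e,\ \nabla\cdot(\bm b\chi\Phi)-c\chi\Phi+2\nabla\chi\cdot\nabla\Phi+\Phi\Delta\chi\big).
\]
In the first term, $\cA e=g-\cA Q\ul w_h$ on $\supp\chi$. Replace $Q\ul w_h$ by $w_h$ using \eqref{avg}, and integrate by parts on each element. This produces the element residuals and the jumps of $w_h$. Therefore
\[
|\langle\Delta(\chi e),\Phi\rangle|\lesssim m_T\big(\|\nabla\Phi\|+h^{-1}\|\Phi\|_D\big).
\]
By density we may take $\Phi=e_1$. We claim that $h^{-1}\|e_1\|_D\lesssim\|\nabla e_1\|$. If $T$ touches $\Gamma$, this is Hardy's inequality. Otherwise $v=0$, the function $e_1$ is supported in $D$, and it is Friedrichs' inequality. Thus
\begin{equation}\label{e1}
\|\nabla e_1\|\lesssim m_T .
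\end{equation}

On $T$, the function $w-\cH v-e_1$ is a polynomial of degree at most $k+1$. Apply \eqref{approx} to $e_1$. Apply Lemma~\ref{carleson} to $\cH v$ on the generation of $\fF$ that contains $\fF_n(T)$. By \eqref{wd},
\[
\sum_{T'}\mu_{T'}\alpha_{T'}(w)^2\lesssim\vartheta^{2s}\mu_T\|\nabla e_1\|^2+(\vartheta h)^{2s-1}\|v\|_\Gamma^2 .
\]
If $v\ne0$, then $T$ touches $\Gamma$ and $\mu_T=h^{2s}$. This proves \eqref{d1}.

\emph{The weight $\nu$.} Now $v=0$. Applying \eqref{e1} to each element of $D$, and then using the equation, we obtain
\begin{equation}\label{h2}
\sum_{S\subset D}\big(h^{-1}\|w-w_h\|_S+\|\nabla(w-w_h)\|_S+h\|\Delta(w-w_h)\|_S\big)\lesssim m_T ,
\end{equation}
where $S$ runs over the elements of $\cT$ in $D$. By \eqref{wd} and \eqref{osc}, the oscillation then contributes at most $C\vartheta\nu_Tm_T^2$. We claim that there is $P\in\mathcal P^{k+1}(T)$ with
\begin{equation}\label{peetre}
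h^s|w-P|_{1+s,T}\lesssim m_T .
\end{equation}

By (M1), up to translation and dilation there are finitely many configurations formed by $T$, the elements of $D$, and their faces on $\Gamma$. Fix a representative of each. Let $X$ be the Hilbert space of functions $\phi\in H^1(D)$ with $\Delta\phi\in L^2(D)$ that vanish on those boundary faces. Applying (F1) to $\chi\phi$ gives $\|\phi\|_{1+s,T}\le C\|\phi\|_X$.

Let $\Lambda\phi$ consist of $\phi-\Pi\phi$ and its elementwise gradient and Laplacian, all measured in $L^2(D)$. Then
\[
\|\phi\|_X\le C(\|\Lambda\phi\|+\|\Pi\phi\|_D),
\]
and $\Pi$ has finite rank. By Peetre's lemma, $\Lambda$ has closed range, so $\dist_X(\phi,\ker\Lambda)\le C\|\Lambda\phi\|$. The members of $\ker\Lambda$ are polynomials of degree at most $k+1$ on $T$. Scale back, and use $w-\Pi w=(1-\Pi)(w-w_h)$, inverse estimates, and \eqref{h2}. This proves \eqref{peetre}.

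Finally, \eqref{approx}, \eqref{wd}, and \eqref{peetre} give
\[
\sum_{T'}\nu_{T'}\alpha_{T'}(w)^2\lesssim\vartheta^{-1}\nu_T(\vartheta h)^{2s}|w-P|_{1+s,T}^2\lesssim\vartheta^{2s-1}\nu_Tm_T^2 .\qedhere
\]
\end{proof}

For $\cT\in\mathbb T$, let $\fF(\cT)$ consist of the elements of $\cT$ and all their descendants.

\begin{lemma}\label{tree}
For every $\cT\in\mathbb T$ we have $\displaystyle\sum_{T\in\fF(\cT)}E_T^2\lesssim E(\cT)^2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{decay} to $w=y$ and to $w=z$, with $\ul w_h=Iw$. By \eqref{c2}, $m_T\lesssim\varepsilon(w,g;T^*)$. Sum over $T\in\cT$ and $n\ge0$, using $s>1/2$.
\end{proof}

\subsubsection{Step 6: Localization of the estimator and the proof of (b)}

\begin{lemma}\label{loc}
There is a constant $C_1$, independent of $\delta$, such that for every $\cS\subset\cK$,
\[
\eta(\cS)^2\le C_1\delta^{-3}\sum_{K\in\cS}\ \sum_{T\in\cT,\,T\subset D_K}E_T^2+C_1\delta^{2s-1}\eta^2 .
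\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{local} with $(w,\ul w_h,v)=(y,\ul y_h,u_h)$, square, and multiply by $\bar\mu_K$. On a boundary face $F$ of $T$, we also have
\[
\|u_h-P_Mu_h\|_F\le\|u-u_h\|_F+h_T^{1/2}\alpha_T(y).
\]
The terms containing $\varepsilon(y,f;D_K)$ are covered by \eqref{weights}. By \eqref{macrow} and (a), the remaining terms, summed over all $K\in\cK$, are at most
\[
C\big(\delta^{2s}\|\rho^{s-1}(y-y_h)\|^2+\delta^{2s-1}\|u-u_h\|_\Gamma^2+\delta^2\eta^2\big)\lesssim\delta^{2s-1}\eta^2 .
\]
Next apply Lemma~\ref{local} with $(w,\ul w_h,v)=(z_K,\ul z_h,0)$, square, and multiply by $\bar\nu_K$. Since
\[
\varepsilon(z_K,y_h-y_d;D_K)\le\varepsilon(z,y-y_d;D_K)+\varepsilon(\zeta_K,y-y_h;D_K),
\]
Lemma~\ref{splitting} and \eqref{weights} give the assertion.
\end{proof}

Choose $\delta_0<1$ so that the requirements of Step 3 hold and $C_1\delta_0^{2s-1}\le1/2$. Taking $\cS=\cK$ in Lemma~\ref{loc} gives $\eta\le C_\delta E(\cT)$.

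For the reverse inequality, use Lemma~\ref{decay} with $n=0$. Taking $(w,\ul w_h)=(y,\ul y_h)$ and using (a), we get
\[
\sum_T\mu_T\varepsilon_T(y,f)^2\lesssim\eta^2+\|\rho^{s-1}(y-y_h)\|^2+\|u-u_h\|_\Gamma^2\lesssim\eta^2 .
\]
Taking $(w,\ul w_h)=(z_K,\ul z_h)$ for $T\subset K$, and writing $z=z_K+\zeta_K$, we get
\[
\sum_T\nu_T\varepsilon_T(z,y-y_d)^2\lesssim\eta^2+\sum_K\bar\nu_K\Big((\delta h_K)^{-2}\|z_K-z_h\|_{D_K}^2+\varepsilon(\zeta_K,y-y_h;K)^2\Big).
\]
By Lemma~\ref{splitting}, this is at most $C_\delta\eta^2$. This proves (b).

\subsubsection{Step 7: Linear convergence, optimal rates, and the proof of (c)}

Choose $\delta_\theta\le\delta_0$ with $C_1\delta_\theta^{2s-1}\le\frac12\min\{\theta,1-\theta\}$, and fix $\delta\le\delta_\theta$. In this step the hidden constants may depend on $\delta$, $\theta$, and $t$.

\emph{Linear convergence.} The marking criterion and Lemma~\ref{loc} give
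\[
\frac\theta2\,\eta_\ell^2\lesssim\sum_{K\in\cM_\ell}\ \sum_{T\in\cT_\ell,\,T\subset D_K}E_T^2 .
\]
Sum over $\ell\ge n$. Every $T$ that occurs belongs to $\fF(\cT_n)$. If $T$ occurs with $K$, then $h_K\simeq h_T/\delta$ and $\dist(T,K)\lesssim h_K$. For a given $T$, only a bounded number of $K\in\fF$ have these properties. Each of them is marked at most once, because it is bisected afterwards. Lemma~\ref{tree} and (b) therefore give
\[
S_n:=\sum_{\ell\ge n}\eta_\ell^2\lesssim\sum_{T\in\fF(\cT_n)}E_T^2\lesssim E(\cT_n)^2\lesssim\eta_n^2 .
\]
Thus $S_n\le C(S_n-S_{n+1})$ for some $C>1$. Hence $\eta_{n+j}^2\le C(1-C^{-1})^j\eta_n^2$, which is the first assertion of (c).

\emph{The number of marked elements.} Assume $\mathbb A_t<\infty$ and $\eta_\ell>0$. By (b) and Lemma~\ref{tree}, $\eta_\ell\lesssim E(\cK_0)\le\mathbb A_t$. So for a small constant $\kappa$, to be fixed below, there is $\cT_*\in\mathbb T$ with
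\[
E(\cT_*)\le\kappa\eta_\ell,\qquad\#\cT_*\le C_\kappa(\mathbb A_t/\eta_\ell)^{1/t}.
\]
The set $\fF\setminus\fF(\cT_*)$ consists of the strict ancestors of the elements of $\cT_*$. It has fewer than $\#\cT_*$ members. Let $\cS$ be the set of $K\in\cK_\ell$ for which $D_K$ contains an element of $\cT_\ell\setminus\fF(\cT_*)$. Then $\#\cS\lesssim\#\cT_*$. Lemmas~\ref{loc} and~\ref{tree} give
\[
\eta_\ell(\cK_\ell\setminus\cS)^2\le CE(\cT_*)^2+\frac{1-\theta}2\eta_\ell^2\le\Big(C\kappa^2+\frac{1-\theta}2\Big)\eta_\ell^2 .
\]
Fix $\kappa$ with $C\kappa^2\le(1-\theta)/2$. Then $\cS$ satisfies the marking criterion, and minimality yields $\#\cM_\ell\lesssim(\mathbb A_t/\eta_\ell)^{1/t}$.

\emph{Summation.} As in \cite{St07}, we combine \eqref{twolevel}, (M3), and linear convergence. For $\eta_n>0$,
\[
\#\cT_n\lesssim\#\cK_0+\sum_{\ell<n}(\mathbb A_t/\eta_\ell)^{1/t}\lesssim(\mathbb A_t/\eta_n)^{1/t}.
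\]
This is the claimed rate.

For the converse, note that $\cT_\ell$ refines $\cK_{\ell+1}$ because $\delta<1$. So $\#\cT_{\ell+1}\lesssim\#\cT_\ell$. Either some $\eta_\ell$ vanishes, and then $E(\cT_\ell)=0$, or $\#\cT_\ell\to\infty$. In both cases, $E(\cT_\ell)\lesssim\eta_\ell$ shows that $\mathbb A_t$ is finite whenever $\sup_\ell(\#\cT_\ell)^t\eta_\ell$ is. The proof of Theorem~\ref{main} is complete.\qed

\subsection{Proof of Corollary~\ref{cor}}

By Theorem~\ref{main}, it suffices to show that $\mathbb A_t<\infty$ whenever $t\le(k+2)/2$ and $t<k+1$. In this subsection constants may depend on the data and on $t$.

\emph{Pointwise bounds.} Let $r(x)=\dist(x,Z)$. We claim that
\begin{equation}\label{point}
|\nabla^jz|\le C_jr^{s-j},\qquad|\nabla^jy|\le C_jr^{s-1-j}\qquad(j\ge0).
\end{equation}
Fix $x\in\overline\Omega\setminus Z$ and write $r=r(x)$. For a small fixed $c$, the ball $B=B(x,cr)$ meets at most one component of $\Gamma\setminus Z$. Lemma~\ref{control} and the Sobolev embeddings give $|z|\lesssim r^s$ on $B\cap\Omega$ and $\|y\|_{B\cap\Omega}\lesssim r^s$. Hence
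\[
\check y(\xi)=r^{1-s}y(x+r\xi),\qquad\check z(\xi)=r^{-s}z(x+r\xi)
\]
are bounded in $L^2$ on the rescaled set, uniformly in $x$. They solve
\[
-\Delta\check y+r\check{\bm\beta}\cdot\nabla\check y=r^{3-s}\check f,\qquad-\Delta\check z-r\nabla\cdot(\check{\bm\beta}\check z)=r\check y-r^{2-s}\check y_d,
\]
where $\check{\bm\beta},\check f,\check y_d$ are the data evaluated at $x+r\xi$. On the straight boundary piece, if there is one, $\check z=0$. There $\check y$ is either a bounded constant or $\gamma^{-1}\partial_n\check z$. By local elliptic estimates, an $H^j$ bound for $\check y$ gives an $H^{j+2}$ bound for $\check z$ on a smaller ball, and then an $H^{j+1}$ bound for $\check y$. Induction proves \eqref{point}.

\emph{Local errors.} Put $\omega_T=h_T+d_T$ and $r_T=h_T+\dist(T,Z)\ge\omega_T$. Then
\[
\varepsilon_T(z,y-y_d)\lesssim h_T^{k+2}r_T^{s-k-2},\qquad\varepsilon_T(y,f)\lesssim h_T^{k+2}r_T^{s-k-3}.
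\]
If $\dist(T,Z)\ge h_T$, these follow from \eqref{point} and Taylor's formula. Otherwise they follow from \eqref{approx}, inverse estimates, and \eqref{point} with $j=0$; the integrals over edges converge because $2s-2>-1$. Consequently,
\[
E_T^2\lesssim h_T^{2k+6}\omega_T^{-3}r_T^{2s-2k-4}.
\]
Let $p=2t+1$, so that $p\le k+3$ and $p<2k+3$. Since $h_T\le\omega_T$, and since $\rho\simeq\omega_T$ and $r\simeq r_T$ on a fixed fraction of $T$,
\[
E_T^{2/p}\lesssim\int_T\Psi,\qquad\Psi=\rho^ar^b,\qquad a=\frac{2k+3}p-2,\quad b=\frac{2s-2k-4}p .
\]
Here $a>-1$ and $a+b=-2+(2s-1)/p>-2$. Therefore $\Psi\in L^{1+\epsilon}(\Omega)$ for some $\epsilon>0$.

\emph{Construction of meshes.} We use the thresholding argument of Birman and Solomyak \cite{BS}. Given $\lambda\in(0,1]$, start from $\cK_0$. Repeatedly bisect the elements with $\int_T\Psi>\lambda$, and restore conformity. By H\"older's inequality, at most
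\[
C\min\{2^j,\ \lambda^{-1-\epsilon}2^{-j\epsilon}\}
\]
elements of generation $j$ are ever marked. Summing over $j$ and using (M3), we find that the process ends with a mesh $\cT$ satisfying $\#\cT\lesssim\lambda^{-1}$. On this mesh,
\[
E(\cT)^2\lesssim\sum_{T\in\cT}\Big(\int_T\Psi\Big)^p\lesssim\lambda^{p-1}=\lambda^{2t}.
\]
Hence $\mathbb A_t<\infty$.\qed

\section{Conclusion}

For Dirichlet boundary control with an $L^2$ cost on Lipschitz polygons and polyhedra, we gave an estimator that bounds the control and state errors on all bisection meshes. With a sufficiently small fixed grading parameter, it is equivalent to a weighted best approximation error of the state and the adjoint state. The adaptive method then attains every algebraic rate that bisection meshes can attain for that error. The theorem needs no convexity, no regularity assumption on the solution, and no assumption on the active set.

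Several questions remain open. Our threshold for $\delta$ is not explicit, and we do not know whether parts (b) and (c) hold for $\delta=1$. The constants are not uniform in $\gamma$ or in the size of $\bm\beta$. We count elements and do not analyze the cost of solving the discrete systems. Finally, the study is theoretical, and numerical experiments are needed to find practical values of $\delta$.

\end{document}
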